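# Interval Censoring, Case k: Imperfect Tests and the Value of One More Observation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In case $k$ interval censoring, each of $n$ subjects is examined $k$ times to see whether an event has occurred. Wellner (1995) asked how much is gained from an additional observation time. We answer this question for tests that make independent errors, with fixed positive rates of false positives and false negatives.

For known error rates, and event times with a bounded density on $[0,1]$, we determine the minimax $L_2$ risk for the distribution function up to constant factors. The result holds for all $k\ge2$ and all large $n$, and the minimum is over all estimators and all adaptive schedules that follow each subject forward in time. There are explicit constants $\rho>1$ and $\kappa_1<\kappa_2$ such that the risk is of order
$$(n\rho^k)^{-1/3}\qquad\text{for } k\le\kappa_1\log n .$$
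Thus one more observation time is worth as much as multiplying the sample size by $\rho$. After an intermediate regime, the order for $k\ge\kappa_2\log n$ is $n^{-1/2}(1+k^{-1/2}\log n)$, the same as for exact tests.

We also show that, for fixed $k$, the nonparametric maximum likelihood estimator has a Chernoff limit at rate $n^{1/3}$. This requires a strictly increasing distribution function and regularity conditions on the design, but no separation of the observation times. For $k\ge2$ the limit is unchanged when the error rates are estimated too. For suitable designs its scale is at most a constant times $\rho^{-k/3}$.

*AMS subject classifications.* Primary 62N02, 62G20; secondary 62C20, 62L05.

*Key words and phrases.* Chernoff's distribution, interval censored data, minimax risk, misclassification, nonparametric maximum likelihood, sequential design.

## 1. Imperfect Tests: Model and Estimators

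Let $X\sim F$ be an event time. A test at time $u$ gives a result $Y\in\{0,1\}$, with law $q_0$ if $X>u$ and law $q_1$ if $X\le u$. Here
$$q_0(1)=\alpha,\qquad q_1(0)=\beta,\qquad \alpha>0,\quad\beta>0,\quad\alpha+\beta<1. \tag{1.1}$$
Errors in different tests are independent. Ordinary interval censoring is the excluded case $\alpha=\beta=0$, which we call the case of *exact tests*.

Suppose a subject is tested at $u_1\le\dots\le u_k$. If exactly $j$ of these times precede $X$, the vector of results has mass function
$$w_j(y)=\prod_{i\le j}q_0(y_i)\prod_{i>j}q_1(y_i),\qquad y\in\{0,1\}^k,\quad j=0,\dots,k.$$
Write $\theta=(\alpha,\beta)$ and $d_j=w_{j-1}-w_j$. With the conventions $F(u_0)=0$ and $F(u_{k+1})=1$, the results have mass function
$$p_{\theta,F}(y\mid u)=\sum_{j=0}^k\{F(u_{j+1})-F(u_j)\}w_j(y)=w_k(y)+\sum_{j=1}^kd_j(y)F(u_j). \tag{1.2}$$

We consider two ways of generating the times for $n$ subjects with i.i.d. event times.

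In an *i.i.d. design*, the vectors $U=(U_1,\dots,U_k)$ are drawn from a distribution $H$, independently of the event times. Let $\mathbb P_n$ be the empirical measure of the $n$ pairs $(U,Y)$, and let $\Gamma$ be a compact set of pairs satisfying (1.1). The nonparametric maximum likelihood estimator (NPMLE) $(\hat\theta_n,\hat F_n)$ maximizes $\mathbb P_n\log p_{\theta,F}$ over $\theta\in\Gamma$ and nondecreasing $F:[0,1]\to[0,1]$. We take $\hat F_n$ to be a right-continuous step function with jumps only at observation times. Known error rates correspond to $\Gamma=\{\theta_0\}$.

In an *adaptive design*, tests are made one at a time. The subject to be tested next, and the time of the test on that subject's clock, may depend measurably on all earlier results and on an independent randomization. Each subject is tested $k$ times, at nondecreasing times. This includes i.i.d. designs, confirmatory retesting, and schedules learned from other subjects.

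## 2. Known Results

For exact tests and $k=1$, the NPMLE has a Chernoff limit at rate $n^{1/3}$; see Groeneboom and Wellner (1992). For $k=2$ and a design density that is positive on the diagonal, the same book obtains the rate $(n\log n)^{1/3}$ for a one-step approximation started at the true distribution function.

Wellner (1995) showed that this rate returns to $n^{1/3}$ if the two times are seldom close. He conjectured the corresponding statements for general $k$, and raised the question of what a second observation time gains. Groeneboom (1996) treated the NPMLE itself for two strictly separated times. Minimax rates for given designs are found in Gill and Levit (1995), Birgé (1999), and Polyanskiy and Wu (2019).

For imperfect tests and $k=1$, the problem is an isotonic regression with mean function $\alpha+(1-\alpha-\beta)F$. It was studied by McKeown and Jewell (2010) and Sal y Rosas and Hughes (2011). Likelihood methods for repeated imperfect tests were developed by Richardson and Hughes (2000) and Balasubramanian and Lagakos (2003). Deng, Zeng and Wang (2026) treat a semiparametric regression model with inaccurate diagnoses.

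For the model (1.2) with $k\ge2$ and continuous observation times, we know of no earlier pointwise limit theorem for the NPMLE. Nor do we know of a result on how the optimal risk depends on $k$.

## 3. New Minimax Theory for Case k

Fix $B>1$, and let $\mathcal F_B$ be the class of distribution functions on $[0,1]$ with a density bounded by $B$. For known $\alpha$ and $\beta$, put
$$R(n,k)=\inf\ \sup_{F\in\mathcal F_B}\Big\{E_F\int_0^1(\tilde F(t)-F(t))^2\,dt\Big\}^{1/2},$$
where the infimum is over all adaptive designs and all estimators $\tilde F$.

The test enters the answer through the functions
$$\Lambda_0(a)=\log\sum_yq_0(y)^{1+a}q_1(y)^{-a},\qquad \Lambda_1(b)=\log\sum_yq_1(y)^{1+b}q_0(y)^{-b}.$$
Both vanish at zero and have positive first and second derivatives on $[0,\infty)$. For $s\in[0,1]$ there are therefore unique $a,b\ge0$ with
$$a+b=s,\qquad \Lambda_0(a)=\Lambda_1(b)\equiv\Lambda(s). \tag{3.1}$$
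The inverse functions satisfy $\Lambda^{-1}=\Lambda_0^{-1}+\Lambda_1^{-1}$, so $\Lambda'$ and $\Lambda''$ are continuous and positive on $[0,1]$. Define
$$\rho=e^{\Lambda(1)},\qquad \kappa_1=\frac1{3\Lambda'(1)-\Lambda(1)},\qquad \kappa_2=\frac1{2\Lambda'(0)},$$
and
$$\gamma(\kappa)=\min_{0\le s\le1}\frac{1+\kappa\Lambda(s)}{2+s}. \tag{3.2}$$

The function $(2+s)\Lambda'(s)-\Lambda(s)$ is strictly increasing. Hence $\kappa_1<\kappa_2$, and the minimizer $s(\kappa)$ in (3.2) is unique. It equals $1$ for $\kappa\le\kappa_1$ and $0$ for $\kappa\ge\kappa_2$. The exponent $\gamma$ increases from $1/3$ at $\kappa=0$ to $1/2$ at $\kappa=\kappa_2$.

**Theorem 3.1.** *Suppose that (1.1) holds and $B>1$. Put $\kappa=k/\log n$ and $s=s(\kappa)$. For all $n\ge n_0$ and all $k\ge2$,*
$$R(n,k)\asymp\begin{cases}(n\rho^k)^{-1/3}, & \kappa\le\kappa_1,\\[4pt] n^{-\gamma(\kappa)}\{1+(1-s)\sqrt k\}^{1/(2+s)}+(n^{-1}\log n)^{1/2}, & \kappa_1\le\kappa\le\kappa_2,\\[4pt] n^{-1/2}(1+k^{-1/2}\log n), & \kappa\ge\kappa_2.\end{cases}$$
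*The number $n_0$ and the constants implied by $\asymp$ depend only on $\alpha$, $\beta$ and $B$.*

For exact tests the third line holds for every $k\ge2$; see the remark ending Section 6. Two well placed exact tests thus give a nearly parametric rate. Theorem 3.1 shows that arbitrarily small fixed error rates destroy this gain. With bounded $k$, no adaptive design improves on the order $n^{-1/3}$.

The gain is recovered at a geometric pace as $k$ grows. The rate $n^{-1/2+o(1)}$ is attainable if and only if $\liminf k/\log n\ge\kappa_2$. The rate $n^{-1/2}$ is attainable if and only if $k$ is at least of order $(\log n)^2$.

**Example 1.** If $\alpha=\beta$, then $a=b=s/2$ in (3.1), and
$$\rho=\frac{\alpha^2+(1-\alpha)^2}{\sqrt{\alpha(1-\alpha)}},\qquad \kappa_2=\Big\{(1-2\alpha)\log\frac{1-\alpha}{\alpha}\Big\}^{-1}.$$
For $\alpha=0.05$ we get $(\rho,\kappa_1,\kappa_2)\approx(4.15,\,0.337,\,0.377)$. For $\alpha=0.2$ the values are approximately $(1.7,\,0.767,\,1.202)$.

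The exponential gain has a simple explanation. Place all $k$ times in a short interval. A run of negative results followed by a run of positive ones suggests that $X$ lies in that interval. The negative results must rule out the many subjects with earlier events, and the positive results must rule out those with later events. The rate of false signals decreases exponentially with the lengths of the runs, and (3.1) balances the two tasks.

## 4. New Limit Theory for the NPMLE at a Fixed Point

Now fix $k\ge1$, a point $t_0\in(0,1)$, and an i.i.d. design. Let $(\theta_0,F_0)$ be the true parameter, and write $p_0=p_{\theta_0,F_0}$. The event time need not be confined to $[0,1]$. We assume the following.

**(H1)** $H$ is concentrated on $\{0\le u_1\le\dots\le u_k\le1\}$ and has a bounded density $h$ on $\mathbb R^k$. For each $j$, $h$ is continuous at almost every point of the hyperplane $u_j=t_0$. The marginal densities $h_j$ have a sum bounded away from zero on $[0,1]$.

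**(H2)** $F_0$ is continuous and strictly increasing on $[0,1]$, and has a derivative $f_0(t_0)>0$ at $t_0$.

**(H3)** Either $\Gamma=\{\theta_0\}$, or $k\ge2$ and $\theta_0$ is an interior point of $\Gamma$.

With $d_j$ evaluated at $\theta_0$, set
$$c_k(t)=\sum_{j=1}^k\int\sum_y\frac{d_j(y)^2}{p_0(y\mid u)}\,h(u)\Big|_{u_j=t}\,du_{-j}, \tag{4.1}$$
where $du_{-j}$ denotes integration over the coordinates other than $u_j$.

**Theorem 4.1.** *Under (H1)–(H3), $\hat\theta_n-\theta_0=o_p(n^{-1/3})$, and*
$$n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\to_d\{4f_0(t_0)/c_k(t_0)\}^{1/3}Z.$$
*Here $Z$ has Chernoff's distribution, the law of the maximizer of $W(t)-t^2$ for a standard two-sided Brownian motion $W$.*

Setting $\alpha=\beta=0$ formally in (4.1) gives the constant in Conjectured Theorem 4.2 of Wellner (1995). With imperfect tests, a conclusion of that form holds for the NPMLE itself, and no separation hypothesis is needed.

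**Example 2.** Let $k=2$, $\alpha=\beta$, $F_0(t)=t$, and $h=2$ on the triangle. Then
$$p_0((0,1)\mid u)=(1-\alpha)\{\alpha+(1-2\alpha)(u_2-u_1)\}.$$
The other three outcomes make bounded contributions to (4.1), and so $c_2(t_0)=4\log(1/\alpha)+O(1)$ as $\alpha\to0$. The corresponding quantity in the one-step theorem for exact tests is $\frac43\log n$. The leading terms agree at $\alpha=n^{-1/3}$.

The NPMLE realizes the exponential gain with designs that do not change with $n$.

**Corollary 4.2.** *For each $k\ge2$ and $t_0\in(0,1)$ there is a design satisfying (H1) such that $c_k(t_0)\ge c\rho^k$ for every $F_0\in\mathcal F_B$. The constant $c>0$ depends only on $\theta_0$.*

## 5. Discussion and Further Problems

The results bear on the planning of studies in three ways.

- For small $k$, it is much better to concentrate tests on fewer subjects than a count of tests would suggest. A total of $nk$ tests can do the work of a current status sample of size of order $n\rho^k$.
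- The second observation time has an additional use. With $k=1$, only $\alpha+(1-\alpha-\beta)F_0$ is identified on the observation window. With $k\ge2$, the error rates can be estimated from the same data without changing the limit in Theorem 4.1.
- The gain relies on errors being independent at nearby times. It should not be expected when errors are caused by persistent features of a subject.

The following questions remain open.

A. What is the exact asymptotic constant in Theorem 3.1?

B. Does the NPMLE attain the rates of Theorem 3.1 when $k$ grows with $n$? Our upper bound uses a different estimator.

C. Stored specimens can be tested in any order, which permits a noisy binary search. What replaces $\rho$ for such designs?

D. What replaces $\Lambda$ when the errors are serially dependent?

## 6. Proofs for Section 3

In this section $c$ and $C$ are positive constants depending only on $\alpha,\beta,B$, and $n$ is large.

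Let $S$ and $T$ be independent random walks starting at zero. The steps of $S$ are distributed as $\log(q_0/q_1)$ under $q_0$, and those of $T$ as $\log(q_1/q_0)$ under $q_1$. Both walks have bounded steps and positive drift. Their steps have cumulant generating functions $\Lambda_0$ and $\Lambda_1$.

Write $E_j$ for expectation under $w_j$. Under $w_j$, the pair $(w_j/w_0,\,w_j/w_k)$ is distributed as $(e^{S_j},e^{T_{k-j}})$. Both bounds on the risk will be expressed through the nondecreasing function
$$K(\delta)=\sum_{j=0}^kE\min\{1,\delta e^{S_j},\delta e^{T_{k-j}}\}\le k+1. \tag{6.1}$$

The lower bound uses the van Trees inequality, as in Gill and Levit (1995), together with a bound on a sum of Fisher informations. This combination is used for communication constraints by Barnes, Han and Özgür (2020). Liu, Chang and Hu (2026) use a shared information budget and hierarchical estimation to obtain the squared risk $(\log n)^2/n$ for a distribution function under local privacy. The new point here is that the information available at all scales below $\delta$ is governed by $K(\delta)$.

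**Lemma 6.1.** *There is $c_0>0$ such that, for every integer $J\ge1$ and every $\delta>0$ with $2^J\delta\le c_0$,*
$$R(n,k)^2\ge\frac{cJ^2}{nK(2^J\delta)+\delta^{-2}}.$$

**Proof.** Let $\psi$ be a compactly supported orthonormal wavelet of class $C^2$, and put $\psi_{li}=2^{l/2}\psi(2^l\cdot-i)$. The wavelet characterization of Sobolev spaces (Daubechies (1992), Section 9.2) gives $\|\sum z_{li}2^{-l}\psi_{li}'\|_2^2\le C\sum z_{li}^2$ for sums over $l\ge0$. By duality,
$$\sum_{l\ge0,\,i}4^{-l}\Big(\int\psi_{li}'\,g\Big)^2\le C\int g^2. \tag{6.2}$$

Put $\delta'=2^J\delta$. Use the $J$ levels $l$ with $\delta\le2^{-l}<\delta'$, and at each level keep the wavelets supported in $[1/4,3/4]$. If $c_0$ is small, their number at level $l$ is of order $2^l$. Let
$$F_z(t)=t+\sum z_{li}\psi_{li}(t),\qquad |z_{li}|\le\eta\,2^{-l}\delta^{1/2}.$$
For a small constant $\eta$,
$$|F_z'-1|\le C\eta\sum_l(2^l\delta)^{1/2}\le\min(1/2,\,B-1),$$
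so $F_z\in\mathcal F_B$. Give the $z_{li}$ independent squared-cosine prior densities on their ranges. The prior information for $z_{li}$ is $C4^l/\delta$.

Let $\mathcal I_{li}$ be the Fisher information in the data for $z_{li}$, averaged over the prior. The van Trees inequality bounds the Bayes mean squared error for $z_{li}$ below by $(\mathcal I_{li}+C4^l/\delta)^{-1}$. The Bessel and Cauchy–Schwarz inequalities then give
$$\sup_FE_F\|\tilde F-F\|_2^2\ge\frac{(\sum_{l,i}2^{-l})^2}{\sum_{l,i}(4^{-l}\mathcal I_{li}+C/\delta)}\ge\frac{cJ^2}{\sum_{l,i}4^{-l}\mathcal I_{li}+\delta^{-2}}.$$
It remains to show that $\sum4^{-l}\mathcal I_{li}\le CnK(\delta')$.

Given the randomization, the likelihood is a product of $n$ factors of the form (1.2), each affine in $z$. Taking minus the expected second derivative of its logarithm shows that the information is the sum of the expected squared scores of these factors.

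Fix one subject. Condition on the randomization and on the event times and test errors of all other subjects. The times of the chosen subject are then nondecreasing functions $u_1(y)\le\dots\le u_k(y)$ of that subject's own earlier results. They divide $[0,1]$ into cells $I_0(y),\dots,I_k(y)$. Put
$$w(x,y)=w_j(y)\ \text{ for }x\in I_j(y),\qquad p(y)=\int_0^1w(x,y)\,dx.$$
The probability of $y$ under $F_z$ is $\int w(x,y)\,dF_z(x)\ge p(y)/2$.

The integral $\int\psi_{li}'(x)w(x,y)\,dx$ vanishes unless the interval supporting $\psi_{li}$ contains an observation time. All such intervals lie in the set $N(y)$ of points of $[1/4,3/4]$ within $C\delta'$ of an observation time. By (6.2), the subject contributes at most
$$C\sum_y\sum_{j=0}^k|I_j\cap N|\,\frac{w_j^2}{p} \tag{6.3}$$
to the weighted sum of informations.

We have $|I_j\cap N|\le C\delta'$ and $|I_j|w_j\le p$. If $|I_j\cap N|>0$, integrating $w$ over $[0,1/4]$ and over $[3/4,1]$ also gives
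$$p\ge\tfrac14\min_{i\le j}w_i,\qquad p\ge\tfrac14\min_{i\ge j}w_i .$$
Consequently (6.3) is at most
$$C\sum_jE_j\min\Big\{1,\ \delta'\max_{i\le j}\frac{w_j}{w_i},\ \delta'\max_{i\ge j}\frac{w_j}{w_i}\Big\}.$$
The design no longer appears. This last sum is (6.1) at $\delta'$, with the two walks replaced by their running maxima.

A walk with positive drift stays nonnegative forever with positive probability. By the strong Markov property,
$$P\big(\max_{i\le j}S_i\ge x\big)\le CP(S_j\ge x)$$
for all $j$ and $x$, and likewise for $T$. Multiplying these two tail bounds and integrating shows that (6.3) is at most $CK(\delta')$. $\square$

**Lemma 6.2.** *For $0\le\ell\le\log n$,*
$$R(n,k)^2\le C\Big\{e^{-2\ell}+\frac1n+\frac1n\Big(\int_0^\ell K(e^{-v})^{-1/2}\,dv\Big)^2\Big\}.$$

**Proof.** Let
$$\nu_1(y)=\frac{y-\alpha}{1-\alpha-\beta},\qquad \nu_0=1-\nu_1 .$$
Then $\nu_i$ has mean one under $q_i$ and mean zero under $q_{1-i}$.

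We first estimate the masses of dyadic intervals of length $\delta=2^{-l}\le1/k$. Test a subject at the times $(G+i)\delta$, $i=1,\dots,k$, where $G$ is uniform on the $M=2^l+k\le2/\delta$ integers $-k,\dots,2^l-1$. Times outside $[0,1]$ can be moved to the nearest endpoint without changing the law of the results. For $1\le j\le k-1$, let $I_j=((G+j)\delta,(G+j+1)\delta]$.

Write $\lambda_i=\log\{q_0(Y_i)/q_1(Y_i)\}$. For fixed $j$, define
$$S'_r=\sum_{i=1}^r\lambda_{j-i}\quad(0\le r\le j-1),\qquad T'_r=-\sum_{i=1}^r\lambda_{j+1+i}\quad(0\le r\le k-j-1),$$
and
$$\phi_j=\min\{1,\delta e^{S'_{j-1}},\delta e^{T'_{k-j-1}}\}\cdot1\Big\{\sum_re^{-S'_r}+\sum_re^{-T'_r}\le C_0\Big\}.$$

Under $w_j$, the walks $S'$ and $T'$ are independent and distributed as initial segments of $S$ and $T$. The series $\sum_{r\ge0}(e^{-S_r}+e^{-T_r})$ converges almost surely. We can therefore fix $C_0$ so that the indicator has mean at least $1/2$ for all $j$ and $k$.

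Both factors of $\phi_j$ are nondecreasing functions of the independent steps. Such functions are nonnegatively correlated (Harris (1960)). Since the steps are bounded, $E_j\phi_j$ is therefore at least $c$ times the $j$th term of (6.1). The terms $j=0$ and $j=k$ of (6.1) are comparable to their neighbours. Thus
$$K^*\equiv\sum_{j=1}^{k-1}E_j\phi_j\ge cK(\delta).$$

For a dyadic interval $Q\subset[0,1]$ of length $\delta$, set
$$\xi_Q=\frac M{K^*}\sum_{j=1}^{k-1}1\{I_j=Q\}\,\nu_0(Y_j)\,\nu_1(Y_{j+1})\,\phi_j .$$
The weight $\phi_j$ involves neither $Y_j$ nor $Y_{j+1}$. Hence $\nu_0(Y_j)\nu_1(Y_{j+1})\phi_j$ has mean $E_j\phi_j$ under $w_j$, and mean zero under every other $w_i$. Since $P(I_j=Q)=1/M$, it follows that $E_F\xi_Q=F(Q)$.

Given $G$, the mass function of the results is at most $\bar w=w_0+w_k+B\delta\sum_iw_i$. We have
$$w_i/w_j\le Ce^{-S'_{j-1-i}}\quad(i<j),\qquad w_i/w_j\le Ce^{-T'_{i-j-1}}\quad(i>j).$$
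By the definition of $\phi_j$, this gives $\phi_j\bar w\le C\delta w_j$. So $E_F(\phi_j^2\mid G)\le C\delta E_j\phi_j$. At most one term of $\xi_Q$ is nonzero, and therefore
$$E_F\xi_Q^2\le\frac{CM\delta}{K^*}\le\frac C{K(\delta)}. \tag{6.4}$$

Now let $F_l$ be the linear interpolant of $F$ on the grid of mesh $2^{-l}$. Put $l_0=\lfloor\log_2k\rfloor$ and $L=\lfloor\ell/\log2\rfloor-1$. Test half the subjects on the grid of level $l_0$. Averages of $\nu_1(Y)$ then estimate $F_{l_0}(t)$ without bias and with variance at most $C/n$.

For $l_0<l\le L$, assign
$$n_l=\Big\lceil\frac{n\,K(2^{-l})^{-1/2}}{4\Sigma}\Big\rceil,\qquad \Sigma=\sum_{l_0<l\le L}K(2^{-l})^{-1/2},$$
further subjects to the scheme above with $\delta=2^{-l}$. This uses at most $n/4+L\le n/2$ subjects.

At each $t$, the difference $F_l(t)-F_{l-1}(t)$ is a combination of the masses of two intervals of level $l$, with coefficients bounded by $1/2$. By (6.4), it has an unbiased estimator with variance at most $C/\{n_lK(2^{-l})\}$.

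Add these independent estimators. The sum has variance at most $C(1+\Sigma^2)/n$ and bias at most $B2^{-L}\le Ce^{-\ell}$. This remains true if $L\le l_0$, when $\Sigma=0$. Finally, monotonicity of $K$ gives $\Sigma\le C\int_0^\ell K(e^{-v})^{-1/2}dv$. $\square$

To evaluate $K$, define
$$A(s)=1+(1-s)\sqrt k,\qquad \Phi(\ell)=\max_{0\le s\le1}\{s\ell-k\Lambda(s)\},$$
and let $\sigma(\ell)=\Phi'(\ell)$ be the maximizer. Thus $\sigma(\ell)=0$ for $\ell\le k\Lambda'(0)$, $\sigma(\ell)=1$ for $\ell\ge k\Lambda'(1)$, and $k\Lambda'(\sigma(\ell))=\ell$ in between. The function $\sigma$ is nondecreasing and Lipschitz with constant $C/k$.

**Lemma 6.3.** *Let $k\ge2$ and $\ell\ge0$.*

*(i) For every $s\in(0,1]$,*
$$K(e^{-\ell})\le\frac{Ce^{k\Lambda(s)-s\ell}}{s^2A(s)}.$$

*(ii) If $s=\sigma(\ell)\ge k^{-1/2}$, the reverse inequality holds with $c$ in place of $C$.*

*(iii) If $\sigma(\ell)\le k^{-1/2}$, then $K(e^{-\ell})\ge c\{\sqrt k+(k\Lambda'(0)-\ell)_+\}$.*

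**Proof.** Tilt the steps of $S$ and $T$ exponentially, with the parameters $a$ and $b$ of (3.1). Denote the new law by $\tilde P$. Since $\Lambda_0(a)=\Lambda_1(b)$,
$$K(e^{-\ell})=e^{k\Lambda(s)-s\ell}\sum_j\tilde E\,\chi(S_j-\ell,\,T_{k-j}-\ell), \tag{6.5}$$
where, with $m=\min(0,x,y)$,
$$\chi(x,y)=e^{m-ax-by}=\exp\{-a(x-m)-b(y-m)-(1-s)|m|\}.$$

Uniformly in $s$, we have $a\asymp b\asymp s$. The tilted walks are affine images of binomial walks, with success probabilities bounded away from $0$ and $1$. Both have lattice span $\Delta=\log\{(1-\alpha)(1-\beta)/(\alpha\beta)\}$. Their drifts $\mu_0=\Lambda_0'(a)$ and $\mu_1=\Lambda_1'(b)$ are of order one and satisfy $1/\mu_0+1/\mu_1=1/\Lambda'(s)$.

(i) Stirling's formula gives the binomial bound
$$\tilde P(S_j\in[x,x+1])\le\frac C{\sqrt{j+1}}\exp\Big\{-\frac{c(x-j\mu_0)^2}{j+1}\Big\},$$
and likewise for $T$. The sum of these bounds over $j$ is bounded uniformly in $x$. Splitting the range at $j=k/2$, we obtain
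$$\sum_j\tilde P(S_j\in[x,x+1],\ T_{k-j}\in[y,y+1])\le Ck^{-1/2}. \tag{6.6}$$

By convolution, $S_j-T_{k-j}$ satisfies a bound of the same Gaussian form, with $k$ in place of $j+1$ and with centre $j\mu_0-(k-j)\mu_1$. These centres are spaced $\mu_0+\mu_1$ apart, so
$$\sum_j\tilde P(S_j-T_{k-j}\in[x,x+1])\le C. \tag{6.7}$$

Moreover,
$$\chi(x,y)\le\exp\{-cs|x-y|-cs(1-s)|x|\}.$$
By (6.6), the sum in (6.5) is at most $C/\{s^2(1-s)\sqrt k\}$. By (6.7), it is at most $C/s$. Together these bounds prove (i).

(ii) For bounded $k$ we have $K(e^{-\ell})\asymp e^{-\ell}$, and both (ii) and (iii) follow. So let $k$ be large.

Put $\ell^*=k\Lambda'(s)$. Then $\ell=\ell^*$ if $s<1$, and $\ell\ge\ell^*$ if $s=1$. Put $j^*=\ell^*/\mu_0$, so that $k-j^*=\ell^*/\mu_1$. For $|j-j^*|\le\sqrt k$, both $S_j$ and $T_{k-j}$ have tilted mean $\ell^*+O(\sqrt k)$. By the de Moivre–Laplace theorem, each pair of their lattice values within $\Delta\sqrt k$ of $\ell^*$ has probability at least $c/k$.

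If $s\le1/2$, use the pairs in $[\ell,\ell+\Delta/s]^2$. There are at least $c/s^2$ of them, and $\chi\ge c$ at each. The sum in (6.5) is therefore at least $c/(s^2\sqrt k)$.

If $s>1/2$, put $r=\min\{\sqrt k,1/(1-s)\}$. Use the pairs in $[\ell^*-\Delta r,\ell^*]^2$ whose coordinates differ by at most $\Delta$. There are at least $cr$ of them, and $\chi\ge e^{-2\Delta}$ at each. The sum is at least $cr/\sqrt k\ge c/A(s)$.

(iii) Here $\ell\le k\Lambda'(0)+C\sqrt k$. Use the untilted walks, with $j^*=k\Lambda'(0)/\Lambda_0'(0)$. For a small constant $c_1$, consider the $j$ with
$$|j-j^*|\le\sqrt k+c_1(k\Lambda'(0)-\ell)_+ .$$
For these, both $j$ and $k-j$ are of order $k$, and both $S_j$ and $T_{k-j}$ have mean at least $\ell-C\sqrt k$. By the central limit theorem, $P(S_j\ge\ell,\,T_{k-j}\ge\ell)\ge c$. Summing over these $j$ proves (iii). $\square$

**Proof of Theorem 3.1.** Even with uncensored data the risk is at least $cn^{-1/2}$. Apply Lemma 6.1 with $\delta=n^{-1/2}$ and $J=\lfloor\frac14\log n\rfloor$, and use $K\le k+1$. For every $k$ we obtain
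$$R(n,k)^2\ge\frac cn\Big\{1+\frac{(\log n)^2}k\Big\}. \tag{6.8}$$

Suppose first that $\kappa\ge\kappa_2$. Then $\ell=\frac12\log n\le k\Lambda'(0)$. By Lemma 6.3(iii), the integral in Lemma 6.2 is at most
$$C\int_0^\ell(k\Lambda'(0)-v)^{-1/2}\,dv\le\frac{C\log n}{\sqrt k}.$$
This proves the third line of the theorem.

Now suppose that $\kappa\le\kappa_2$. Put $s=s(\kappa)$ and $\ell_0=\gamma(\kappa)\log n$. Definition (3.2) says that
$$2\ell_0+\Phi(\ell_0)=\log n,\qquad \sigma(\ell_0)=s.$$
Set
$$\ell_n=\ell_0-\frac{\log A(s)}{2+s},\qquad \delta_n=e^{-\ell_n},\qquad V(\ell)=A(\sigma(\ell))e^{\Phi(\ell)}.$$
Since $\ell_0-\ell_n=O(\log k)$ and $\sigma$ is $C/k$-Lipschitz,
$$A(\sigma(\ell_n))\asymp A(s),\qquad \Phi(\ell_n)=\Phi(\ell_0)-s(\ell_0-\ell_n)+O(1).$$
Hence
$$V(\ell_n)\asymp n\delta_n^2. \tag{6.9}$$

We shall prove that
$$R(n,k)^2\asymp\delta_n^2+n^{-1}\log n. \tag{6.10}$$
This is the second line of the theorem. It also gives the first, because for $\kappa\le\kappa_1$ we have $\delta_n=(n\rho^k)^{-1/3}\ge n^{-\gamma(\kappa_1)}$, and $\gamma(\kappa_1)<1/2$.

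*Lower bound.* The term $n^{-1}\log n$ comes from (6.8). Write $s_n=\sigma(\ell_n)$. If $s_n<k^{-1/2}$, then $\Phi(\ell_n)\le Cks_n^2\le C$. By (6.9), $n\delta_n^2\le C\sqrt k\le C\log n$, and nothing more is needed.

Otherwise take $J=\lceil1/s_n\rceil\le\sqrt k+1$. Then $2^J\delta_n\to0$ uniformly in $k\le\kappa_2\log n$. Lemma 6.3(i), with $s_n$ in place of $s$, gives
$$K(2^J\delta_n)\le CJ^2/V(\ell_n).$$
Lemma 6.1 and (6.9) now yield $R(n,k)^2\ge c\delta_n^2$.

*Upper bound.* Apply Lemma 6.2 with $\ell=\ell_n$. By Lemma 6.3(iii), the range where $\sigma(v)\le k^{-1/2}$ contributes at most $C\sqrt k$ to the integral.

For the remaining $v\le\ell_n$, put $D(v)=\Phi(\ell_n)-\Phi(v)$. Then
$$D(v)\ge\int_{\sigma(v)}^{s_n}x\,k\Lambda''(x)\,dx\ge ck\{s_n-\sigma(v)\}^2.$$
It follows that
$$A(\sigma(v))\le A(s_n)+C\sqrt{D(v)}\le CA(s_n)e^{D(v)/2}.$$
By Lemma 6.3(ii),
$$K(e^{-v})^{-1/2}\le C\sigma(v)V(v)^{1/2}\le CV(\ell_n)^{1/2}\,\sigma(v)e^{-D(v)/4}.$$
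Since $D'=-\sigma$, the integral of the right side over $v\le\ell_n$ is at most $CV(\ell_n)^{1/2}$. Lemma 6.2 and (6.9) give $R(n,k)^2\le C(\delta_n^2+k/n)$. This completes the proof of (6.10). $\square$

**Remark.** For exact tests, (6.3) is still at most $C(k+1)$. Taking $\phi_j=1$ in Lemma 6.2 gives $\nu_0(Y_j)\nu_1(Y_{j+1})=1\{X\in I_j\}$, so (6.4) holds with $k-1$ in place of $K(\delta)$. The two lemmas then give the third line of Theorem 3.1 for all $k\ge2$.

## 7. Proofs for Section 4

In the proof of Theorem 4.1, constants may depend on $k,h,F_0$ and $\Gamma$. Hats denote evaluation at $(\hat\theta_n,\hat F_n)$, and $P$ is the true law of $(U,Y)$. Put $e=\hat F_n-F_0$. The norm of a function of $t$ is that of $L_2[0,1]$. For a function of $(u,y)$, let $\|g\|^2=\int\sum_yg^2\,dH$.

We use three results from van der Vaart and Wellner (1996).

(a) Monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy at most $C/\varepsilon$, uniformly over probability measures (Theorem 2.7.5).

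(b) A class of densities with Hellinger bracketing entropy at most $C/\varepsilon$ has maximum likelihood rate $n^{-1/3}$ in Hellinger distance (Theorems 3.4.1 and 3.4.4).

(c) Suppose a uniformly bounded class satisfies $Pg^2<v^2$, and put $\mathcal J=\int_0^v\{1+\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon$. Then $E\sup_g\sqrt n\,|(\mathbb P_n-P)g|\le C\{\mathcal J+\mathcal J^2/(v^2\sqrt n)\}$ (Lemma 3.4.2).

The functions $p_{\theta,F}$ are bounded away from zero and are smooth in $(\theta,F(u_1),\dots,F(u_k))$. They therefore inherit the entropy bound in (a), as do the scores used below.

The main difficulty is that the score near $t_0$ involves $\hat F_n$ at distant times. Groeneboom (1996) handles such terms through the theory of smooth functionals. Here it suffices to show that $n^{1/3}e$ tends to zero weakly in $L_2$.

**Lemma 7.1.** *Under (H1)–(H3), $\|e\|=O_p(n^{-1/3})$. Moreover, $\hat\theta_n-\theta_0=o_p(n^{-1/3})$, and $\int ge=o_p(n^{-1/3})$ for each fixed $g\in L_2[0,1]$.*

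**Proof.** We first show that, for $\theta\in\Gamma$ and any bounded measurable $F$, monotone or not,
$$|\theta-\theta_0|+\|F-F_0\|\le C\|p_{\theta,F}-p_0\|. \tag{7.1}$$
Write $\bar\beta=1-\beta$ and $m_0=\alpha_0+(\bar\beta_0-\alpha_0)F_0$.

If $k\ge2$, then $\sum_y(y_1-\alpha)(\bar\beta-y_2)w_j(y)=0$ for every $j$. Using this identity at $\theta$ and at $\theta_0$, we find
$$\sum_y(y_1-\alpha)(\bar\beta-y_2)(p_0-p_{\theta,F})=(\bar\beta-\bar\beta_0)m_0(u_1)+(\alpha-\alpha_0)m_0(u_2)-(\alpha\bar\beta-\alpha_0\bar\beta_0).$$
The functions $1$, $m_0(u_1)$ and $m_0(u_2)$ are linearly independent in $L_2(H)$, because $H$ has a density and $m_0$ is strictly increasing. This bounds $|\theta-\theta_0|$ as in (7.1). For $k=1$ we have $\theta=\theta_0$ by (H3).

The bound on $\|F-F_0\|$ follows from (H1) and the identity $\sum_yy_jp_{\theta,F}=\alpha+(\bar\beta-\alpha)F(u_j)$. This proves (7.1).

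By (b) and (7.1), $\hat x=(\hat\theta_n-\theta_0,e)$ has norm $O_p(n^{-1/3})$ in $\mathcal H=\mathbb R^2\times L_2[0,1]$. When $\theta_0$ is known, omit the factor $\mathbb R^2$. By monotonicity and (H2), $\hat F_n$ is uniformly consistent on compact subsets of $(0,1)$. It also has a jump in any given open subinterval, with probability tending to one.

For $x=(\vartheta,g)\in\mathcal H$, let
$$\dot p_{\theta,F}[x]=\vartheta\cdot\nabla_\theta p_{\theta,F}+\sum_jd_j\,g(u_j),\qquad \langle x,x'\rangle_0=\int\sum_y\frac{\dot p_0[x]\,\dot p_0[x']}{p_0}\,dH.$$
Differentiating (7.1) along a line gives $\|x\|\le C\|\dot p_0[x]\|$ for bounded $g$. By continuity this holds for all $g\in L_2$. Hence $\langle\cdot,\cdot\rangle_0$ is an inner product equivalent to that of $\mathcal H$.

The score equation
$$\mathbb P_n\big(\dot p_{\hat\theta_n,\hat F_n}[x]/\hat p\big)=0$$
holds for $x=(\vartheta,0)$, $|\vartheta|\le1$, with probability tending to one. It also holds for $x=(0,1_{[\tau,\tau')})$ whenever $\tau<\tau'$ are jump points of $\hat F_n$.

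By (c), replacing $\mathbb P_n$ by $P$ changes these scores by $O_p(n^{-1/2})$, uniformly. Since $\sum_y\dot p_{\theta,F}[x]=0$, for these $x$ we obtain
$$O_p(n^{-1/2})=\int\sum_y\frac{\dot p_{\hat\theta_n,\hat F_n}[x]}{\hat p}\,(\hat p-p_0)\,dH=\langle x,\hat x\rangle_0+O(\|\hat x\|^2).$$

Given $0<t<t'<1$, choose jump points $\tau\to_pt$ and $\tau'\to_pt'$. Replacing $[\tau,\tau')$ by $[t,t')$ changes $\langle x,\hat x\rangle_0$ by $o_p(1)\|\hat x\|$.

Thus $\langle x,\hat x\rangle_0=o_p(n^{-1/3})$ for each $x$ in a set with dense linear span. Since $\|\hat x\|=O_p(n^{-1/3})$, the same holds for each $x\in\mathcal H$. Every continuous linear functional on $\mathcal H$ has the form $\langle x,\cdot\rangle_0$, and the lemma follows. $\square$

Define
$$W_n(t)=\mathbb P_n\sum_j\frac{\hat d_j}{\hat p}\big(1\{u_j<t\}-1\{u_j<t_0\}\big),$$
and let $Z_n(t)$ be the same expression with $\mathbb P_n-P$ in place of $\mathbb P_n$.

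**Lemma 7.2.** *Under (H1)–(H3), the following statements hold.*

*(i) We can write*
$$W_n(t)=Z_n(t)-\int_{t_0}^t\{\hat c(v)e(v)+\hat r(v)\}\,dv$$
*with $\hat c\ge0$, where for every $\varepsilon_n\to0$,*
$$\sup_{|v-t_0|\le\varepsilon_n}\big\{|\hat c(v)-c_k(t_0)|+n^{1/3}|\hat r(v)|\big\}\to_p0.$$

*(ii) For each $\eta>0$, $|Z_n(t)|\le\eta(t-t_0)^2+O_p(n^{-2/3})$ uniformly in $t$.*

*(iii) The process $n^{2/3}Z_n(t_0+n^{-1/3}t)$ converges in distribution to $\sqrt{c_k(t_0)}\,W(t)$, uniformly on compact sets.*

**Proof.** (i) Put $\hat b_{jl}(u)=h(u)\sum_y\hat d_j\hat d_l/\hat p$, and let $b_{jl}$ be its value at the true parameter. We have
$$\sum_y\hat d_j=0,\qquad \hat p-p_0=\sum_l\hat d_l\,e(u_l)+O(|\hat\theta_n-\theta_0|).$$
These give the stated representation, with
$$\hat c(v)=\sum_j\int\hat b_{jj}\big|_{u_j=v}\,du_{-j},\qquad \hat r(v)=\sum_{j\ne l}\int\hat b_{jl}\big|_{u_j=v}\,e(u_l)\,du_{-j}+O(|\hat\theta_n-\theta_0|).$$

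Replace $\hat b_{jl}$ by $b_{jl}$. Since $h$ is bounded, this changes $\hat c(v)$ by $O(|e(v)|+\|\hat x\|)=o_p(1)$, and it changes $\hat r(v)$ by $o_p(1)\|e\|$.

By (H1) and dominated convergence, $b_{jl}|_{u_j=v}\to b_{jl}|_{u_j=t_0}$ in $L_2(du_{-j})$ as $v\to t_0$. Replacing $v$ by $t_0$ therefore causes errors of the same orders.

After these replacements, $\hat c$ has become $c_k(t_0)$, and the sum in $\hat r$ has become a fixed continuous linear functional of $e$. Lemma 7.1 completes the proof of (i).

(ii) Consider the integrands defining $Z_n(t)$, for all $(\theta,F)$ and all $|t-t_0|\le r$. They are uniformly bounded, and they vanish unless some $u_j$ is within $r$ of $t_0$. That event has probability at most $Cr$. Applying (a) conditionally on it shows that the bracketing entropy at size $\varepsilon\sqrt r$ is at most $C/\varepsilon$.

By (c), for $r\ge1/n$,
$$E\sup_{|t-t_0|\le r}|Z_n(t)|\le C\sqrt{r/n}.$$
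Markov's inequality on the dyadic shells $|t-t_0|\asymp2^in^{-1/3}$ now gives (ii), as in Kim and Pollard (1990).

(iii) Subtract from each integrand its value at the true parameter. Restrict the parameters by
$$|\theta-\theta_0|+\|F-F_0\|+\sup_{|v-t_0|\le r}|F(v)-F_0(v)|\le\eta.$$
Since $h$ is bounded, the differences have second moments at most $C\eta^2r$. By (c), the expected supremum of $|\mathbb P_n-P|$ over them is at most
$$C\{\sqrt{\eta r/n}+1/(\eta n)\}.$$

Take $r$ to be a fixed multiple of $n^{-1/3}$. The NPMLE satisfies the restriction with probability tending to one, and $\eta$ is arbitrary. We may therefore replace $\hat d_j/\hat p$ by $d_j/p_0$ in $Z_n$, with error $o_p(n^{-2/3})$.

For an interval $I$, the score $g_I=\sum_j(d_j/p_0)1\{u_j\in I\}$ is bounded and has mean zero. Its covariances are
$$Pg_Ig_{I'}=\int_{I\cap I'}c_k(v)\,dv+O(|I|\,|I'|).$$
The function $c_k$ is continuous at $t_0$. On compact sets the rescaled classes have polynomial bracketing numbers, and their envelopes are $O(n^{1/6})$ with bounded second moments. The central limit theorem for classes changing with $n$ (van der Vaart and Wellner (1996), Theorem 2.11.23) gives (iii). $\square$

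**Proof of Theorem 4.1.** Let $\tau$ be a jump point of $\hat F_n$. We may lower $\hat F_n$ slightly on $[\tau,t)$ for $t>\tau$, or raise it slightly on $[t,\tau)$ for $t<\tau$. Neither change can increase the likelihood. Hence $W_n(t)\ge W_n(\tau)$ for all $t$.

We now use a form of the switching argument of Groeneboom (1985). Fix $x\in\mathbb R$, and put
$$a_n=F_0(t_0)+xn^{-1/3},\qquad \tau_n=\inf\{t:\hat F_n(t)>a_n\}.$$
Then $\hat F_n(t_0)>a_n$ if and only if $\tau_n\le t_0$. By consistency, $\tau_n\to_pt_0$, and $\tau_n$ is a jump point with probability tending to one.

On that event, $\tau_n$ minimizes both $W_n(t)$ and $\int_{t_0}^t\hat c\,(\hat F_n-a_n)$. It therefore minimizes their sum, which is
$$M_n(t)=Z_n(t)+\int_{t_0}^t\big[\hat c(v)\{F_0(v)-a_n\}-\hat r(v)\big]\,dv.$$

Write $c_*=c_k(t_0)$ and $f=f_0(t_0)$. Both are positive. By Lemma 7.2(i) and (ii),
$$0\ge M_n(\tau_n)\ge\tfrac14c_*f(\tau_n-t_0)^2-O_p(n^{-1/3})|\tau_n-t_0|-O_p(n^{-2/3}).$$
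Hence $\tau_n-t_0=O_p(n^{-1/3})$.

By Lemma 7.2(i) and (iii), uniformly on compact sets,
$$n^{2/3}M_n(t_0+n^{-1/3}t)\to_d\sqrt{c_*}\,W(t)+c_*\big(\tfrac12ft^2-xt\big).$$
The limit has an almost surely unique minimizer. By Brownian shifting and scaling, that minimizer is distributed as $x/f+\{4/(c_*f^2)\}^{1/3}Z$.

The argmax continuous mapping theorem and the symmetry and continuity of the law of $Z$ now give
$$P\big(n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}>x\big)=P(\tau_n\le t_0)\to P\big((4f/c_*)^{1/3}Z>x\big).\qquad\square$$

**Proof of Corollary 4.2.** Here constants depend only on $\theta_0$. Choose $\varepsilon<\min(t_0,1-t_0)$ with $B\varepsilon\le\min_yw_0(y)$. Let $H$ be uniform on the ordered vectors in $[0,1]^k$ with $u_k-u_1\le\varepsilon$.

Each $h_j$ attains its maximum at $t_0$, so $h_j(t_0)\ge1$. Similarly, $h_1\ge1$ on $[0,1-\varepsilon]$ and $h_k\ge1$ on $[\varepsilon,1]$. Thus (H1) holds.

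On the support of $H$,
$$p_0\le w_0+w_k+B\varepsilon\le2(w_0+w_k).$$
Also $|d_j|\ge cw_j$. Therefore
$$c_k(t_0)\ge c\sum_{j=1}^kE\min\{e^{S_j},e^{T_{k-j}}\}\ge c\lim_{\delta\downarrow0}\frac{K(\delta)}\delta\ge c\rho^k.$$
The second inequality holds because the omitted term $j=0$ is comparable to the term $j=1$. The last is Lemma 6.3(ii) with $s=1$. $\square$
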